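# A Short Convergence Proof for a Projection Scheme with Errors in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given that the projection scheme of Wei and Zhou converges strongly to a zero of a maximal monotone operator, when one exists. The space is smooth and uniformly convex, with a weakly sequentially continuous duality mapping or a uniformly Gâteaux differentiable norm. The errors are bounded, and the parameters satisfy $\liminf r_n>0$, $\beta_n\to1$ and $\liminf\alpha_n<1$. The last condition is an exact correction of the published hypothesis $\liminf\alpha_n>0$: for every sequence $\alpha_n\to1$ the published statement has a counterexample. The proof uses one inequality on the graph of the operator and one weak cluster point.

**Keywords** hybrid projection method; maximal monotone operator; Lyapunov functional; strong convergence.

**MR(2020) Subject Classification** 47H05; 47J25

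## 1. Introduction and preliminaries

A proximal iteration can be made to converge strongly by projecting the starting point onto two half-spaces at each step. The construction goes back to Haugazeau [2]. It was developed in Hilbert spaces in [3, 4] and in Banach spaces in [5–9].

Wei and Zhou [1, Theorem 2.1] treated a version with errors in a smooth and uniformly convex space, assuming that the duality mapping $J$ and its inverse are weakly sequentially continuous. As printed, their theorem is false, because it allows the relaxation parameters $\alpha_n$ to tend to $1$. We prove it for every other sequence $\{\alpha_n\}\subset[0,1]$, with no hypothesis on $J^{-1}$, and show that it fails for each excluded sequence. The main simplification is to write the estimate that makes the scheme well defined at an arbitrary point of the graph of the operator, rather than only at a zero. The same estimate then identifies a weak cluster point as a zero, and one such point suffices.

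Throughout, $E$ is a real smooth and uniformly convex Banach space, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. The duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We use the textbook facts [10] that $E$ is reflexive, $J$ is bijective, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. As in [1], a monotone operator $A\subset E\times E^*$ is called maximal if $R(J+rA)=E^*$ for all $r>0$.

**Definition 1.1** *Put $\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. When $\varphi(\cdot,x)$ has exactly one minimizer on a set $C$, this point is denoted by $Q_Cx$.*

The definition gives at once

$$\varphi(x,y)\ge(\|x\|-\|y\|)^2, \tag{1.1}$$

$$\varphi(v,x)=\varphi(v,y)+\varphi(y,x)+2\langle y-v,Jx-Jy\rangle. \tag{1.2}$$

The next two lemmas are classical [5, 11]. We prove them to keep the argument self-contained.

**Lemma 1.1** *If $\varphi(s_n,t_n)\to0$ and one of the sequences $\{s_n\}$, $\{t_n\}$ is bounded, then $s_n-t_n\to0$.*

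**Proof** By (1.1), every subsequence has a further subsequence along which $\|s_n\|$ and $\|t_n\|$ have a common finite limit $\ell$. It suffices to argue along the latter, with $\ell>0$. Then $\langle s_n,Jt_n\rangle\to\ell^2$, so $\|s_n+t_n\|\,\|t_n\|\ge\langle s_n+t_n,Jt_n\rangle\to2\ell^2$. Hence $\|s_n+t_n\|\to2\ell$, and uniform convexity gives $s_n-t_n\to0$. □

Applying this to constant sequences, we obtain

$$2\langle s-t,Js-Jt\rangle=\varphi(s,t)+\varphi(t,s)>0\qquad(s\ne t). \tag{1.3}$$

**Lemma 1.2** *If $C\subset E$ is nonempty, closed and convex, and $x\in E$, then $q=Q_Cx$ exists and $\langle v-q,Jx-Jq\rangle\le0$ for all $v\in C$.*

**Proof** The function $\varphi(\cdot,x)$ is continuous, strictly convex and coercive on a reflexive space, so it has a unique minimizer $q$ on $C$. Its derivative at $q$ in the direction $v-q$ is nonnegative and equals $2\langle v-q,Jq-Jx\rangle$. □

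**Definition 1.2** *For a maximal monotone $A$ and $r>0$, the resolvent $Q_r^Ax$ is the point $y$ with $(Jx-Jy)/r\in Ay$.*

This point exists by maximality, and it is unique by monotonicity and (1.3).

## 2. Main results

Let $A\subset E\times E^*$ be maximal monotone with $A^{-1}0\ne\emptyset$. Our only further assumption on the space is

$$s_n\rightharpoonup w\ \text{ and }\ s_n-t_n\to0\quad\Longrightarrow\quad Js_n-Jt_n\rightharpoonup0. \tag{J}$$

This holds if $J$ is weakly sequentially continuous, as in [1], since both $Js_n$ and $Jt_n$ then converge weakly to $Jw$. It also holds if the norm is uniformly Gâteaux differentiable, since $J$ is then norm-to-weak* uniformly continuous on bounded sets [10]. The second case includes $L^p$ and $W^{1,p}$ for $1<p<\infty$.

Let $r_n>0$, $\alpha_n,\beta_n\in[0,1]$ and $e_n\in E$. Put

$$\lambda_n=(1-\alpha_n)\beta_n,\qquad \varepsilon_n=(1-\alpha_n)(1-\beta_n),$$

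so that $\alpha_n+\lambda_n+\varepsilon_n=1$. After its auxiliary point $u_n$ is eliminated, scheme (2.1) of [1] reads as follows, for $x_0\in E$ and $n\ge0$:

$$\begin{cases}
y_n=Q_{r_n}^Ax_n,\\
Jz_n=\alpha_nJx_n+\lambda_nJy_n+\varepsilon_nJe_n,\\
h_n(v)=(1-\varepsilon_n)\varphi(v,x_n)+\varepsilon_n\varphi(v,e_n)-\varphi(v,z_n),\\
H_n=\{v\in E:h_n(v)\ge0\},\\
W_n=\{v\in E:\langle v-x_n,Jx_0-Jx_n\rangle\le0\},\\
x_{n+1}=Q_{H_n\cap W_n}x_0.
\end{cases} \tag{2.1}$$

**Lemma 2.1** *Scheme (2.1) is well defined. For every $n$ we have $A^{-1}0\subset H_n\cap W_n$ and*

$$h_n(a)\ge\lambda_n\big[\varphi(y_n,x_n)+2r_n\langle y_n-a,a^*\rangle\big]\qquad\text{for all }(a,a^*)\in A. \tag{2.2}$$

**Proof** Suppose that $x_n$ is defined and $A^{-1}0\subset W_n$. This is true for $n=0$, as $W_0=E$. Convexity of the squared norm of $E^*$ gives

$$\varphi(a,z_n)\le\alpha_n\varphi(a,x_n)+\lambda_n\varphi(a,y_n)+\varepsilon_n\varphi(a,e_n).$$

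Hence, by (1.2),

$$h_n(a)\ge\lambda_n\big[\varphi(a,x_n)-\varphi(a,y_n)\big]=\lambda_n\big[\varphi(y_n,x_n)+2\langle y_n-a,Jx_n-Jy_n\rangle\big].$$

Since $(Jx_n-Jy_n)/r_n\in Ay_n$, monotonicity yields (2.2). Taking $a^*=0$ shows that $A^{-1}0\subset H_n$.

The terms $\|v\|^2$ cancel in $h_n(v)$, so $h_n$ is continuous and affine. Thus $H_n\cap W_n$ is closed and convex, and it contains $A^{-1}0$. By Lemma 1.2, $x_{n+1}$ exists and $H_n\cap W_n\subset W_{n+1}$, which closes the induction. □

**Theorem 2.1** *Let $E$ be smooth and uniformly convex and satisfy* (J), *and let $A$ be maximal monotone with $A^{-1}0\neq\emptyset$. If*

$$\liminf_{n\to\infty}r_n>0,\qquad\liminf_{n\to\infty}\alpha_n<1,\qquad\beta_n\to1,\qquad\sup_n\|e_n\|<\infty,$$

*then the sequence $\{x_n\}$ in (2.1) converges strongly to $Q_{A^{-1}0}x_0$.*

**Proof** Let $p$ be any zero of $A$ and put $d_n=\varphi(x_n,x_0)$. By (1.2) and the definition of $W_n$,

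$$0\le\varphi(v,x_n)\le\varphi(v,x_0)-d_n\qquad(v\in W_n). \tag{2.3}$$

Step 1. $x_n-z_n\to0$.

With $v=p$, (2.3) gives $d_n\le\varphi(p,x_0)$, so $\{x_n\}$ is bounded by (1.1). With $v=x_{n+1}$, it gives $0\le\varphi(x_{n+1},x_n)\le d_{n+1}-d_n$. Thus $d_n$ increases to a limit $d\le\varphi(p,x_0)$, and $\varphi(x_{n+1},x_n)\to0$. Since $x_{n+1}\in H_n$, $\varepsilon_n\to0$ and $\{e_n\}$ is bounded, also $\varphi(x_{n+1},z_n)\to0$. Lemma 1.1, applied to both limits, gives $x_n-z_n\to0$.

Step 2. Some weak cluster point of $\{x_n\}$ is a zero of $A$.

By the hypotheses and reflexivity, there are $c>0$ and a subsequence along which $\lambda_n\ge c$, $r_n\ge c$ and $x_n\rightharpoonup w$. Limits in this step are taken along that subsequence. For each fixed $a\in E$, Step 1 and (J) give

$$h_n(a)=\|x_n\|^2-\|z_n\|^2-2\langle a,Jx_n-Jz_n\rangle+\varepsilon_n\big[\varphi(a,e_n)-\varphi(a,x_n)\big]\to0.$$

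We use (2.2) at two points of the graph. At $(p,0)$ it gives $\varphi(y_n,x_n)\to0$, so $y_n\rightharpoonup w$ by Lemma 1.1. At $(a,Jw-Ja)$, where $a=Q_1^Aw$, it gives

$$\langle w-a,Jw-Ja\rangle=\lim\,\langle y_n-a,Jw-Ja\rangle\le\lim\frac{|h_n(a)|}{2c^2}=0.$$

By (1.3), $a=w$. Therefore $0=Jw-Ja\in Aw$.

Step 3. The whole sequence converges to $w$, and $w=Q_{A^{-1}0}x_0$.

Weak lower semicontinuity gives $\varphi(w,x_0)\le d\le\varphi(p,x_0)$. As $p$ was arbitrary, $w$ minimizes $\varphi(\cdot,x_0)$ on $A^{-1}0$. Any such minimizer $v$ lies in every $W_n$, so (2.3) gives

$$\varphi(v,x_n)\le d-d_n\to0$$

along the whole sequence. By Lemma 1.1, $x_n\to v$. Hence $w$ is the only minimizer, and $x_n\to w$. □

**Remark 2.1** The condition $\liminf\alpha_n<1$ is exact. Let $\{\alpha_n\}\subset[0,1]$ be any sequence violating it, so that $\alpha_n\to1$. Take

$$E=\mathbb R,\quad Ax=x,\quad x_0=1,\quad r_n=1,\quad e_n=0,\quad\beta_n=\alpha_n.$$

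All hypotheses of [1, Theorem 2.1] hold. If $x_n=1$, then $W_n=\mathbb R$, $y_n=1/2$ and $1-z_n=(1-\alpha_n)(1-\alpha_n/2)$. Consequently

$$h_n(1)=(1-\alpha_n)^2\big[1-(1-\alpha_n/2)^2\big]\ge0,$$

and $x_{n+1}=1$. Thus $x_n=1$ for all $n$, whereas $A^{-1}0=\{0\}$. Theorem 2.1 therefore covers every sequence $\{\alpha_n\}$ for which the assertion of [1] is true. (The limit is printed in [1] as $Q_{A^{-1}0}(x_n)$. Step 3 of the proof there shows that $Q_{A^{-1}0}x_0$ is meant.)

**Remark 2.2** The usual argument for schemes of this kind (compare [1, 7–9]) solves the relaxation formula for $Jy_n$, returns to $E$ by a continuity property of $J^{-1}$, and applies a demiclosedness property to every weak cluster point. It then identifies these points with the projection and passes from weak to strong convergence. Here (2.2), whose proof is needed anyway to define the scheme, replaces the first three operations, and (2.3) replaces the last two. We use no continuity of $J^{-1}$, no demiclosedness of the graph, no convergence of $(Jx_n-Jy_n)/r_n$, and neither closedness nor convexity of $A^{-1}0$.

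This also avoids a gap in Step 2 of [1]. Weak continuity yields there only $(Jx_n-Jy_n)/r_n\rightharpoonup0$ along a subsequence, whereas the demiclosedness lemma requires norm convergence. In [5, 7–9], norm convergence in the dual is obtained from uniform smoothness, which is not assumed in [1] or here.

**Remark 2.3** Several ingredients are known. The induction in Lemma 2.1, inequality (2.3) and Step 1 are standard for hybrid methods [3, 5–7]. The case $a^*=0$ of the resolvent estimate behind (2.2) is in [12], and testing against points of the graph is Minty's classical device. The closest predecessor of Step 2 is [13, Lemma 3.5], which identifies weak cluster points as zeros when $x_n-y_n\to0$ is already known and the norm is uniformly Gâteaux differentiable. Step 3 is a one-point form of the criterion of Bauschke and Combettes [6], which is stated for all weak cluster points (see also [14, Proposition 2.5]). The condition $\liminf\alpha_n<1$ was used by Kimura and Takahashi [15] for the shrinking projection method, in which the projection sets are nested.

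The proof applies equally to the second scheme of [1], obtained by replacing the second and third lines of (2.1) with

$$\begin{cases}
Jz_n=\alpha_nJx_0+\lambda_nJy_n+\varepsilon_nJe_n,\\
h_n(v)=\alpha_n\varphi(v,x_0)+\lambda_n\varphi(v,x_n)+\varepsilon_n\varphi(v,e_n)-\varphi(v,z_n).
\end{cases} \tag{2.4}$$

**Theorem 2.2** *Assume the hypotheses of Theorem 2.1, and let $\alpha_n\to0$. Then the scheme modified by (2.4) is well defined and $x_n\to Q_{A^{-1}0}x_0$.*

**Proof** The function $h_n$ is still affine, and convexity again gives $h_n(a)\ge\lambda_n[\varphi(a,x_n)-\varphi(a,y_n)]$. So Lemma 2.1 and (2.3) hold, and $\{x_n\}$ is bounded. The formula for $h_n(v)$ differs from that in (2.1) by $\alpha_n[\varphi(v,x_0)-\varphi(v,x_n)]$, which tends to $0$ uniformly for $v$ in bounded sets. Hence the limits in Steps 1–3 are unchanged. □
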